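\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,hyperref}

\newcommand{\poa}{\mathrm{PoA}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\Qual}{\mathtt{Qual}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Lower Bounds for Randomised Update Selection\\ with Locally Rewarded Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amanatidis, Birmpas, Lazos and Marmolejo-Coss\'io select one of $k$ system updates by an approval vote among paid, semi-strategic experts. They state a Price of Anarchy of $2$ over approximate pure Nash equilibria and ask whether randomisation can improve it. We study this question for $(1+\eps)$-approximate equilibria, with any $\eps>0$, and \emph{local} rewards. Like theirs, such rewards depend only on an expert's own vote on the winner and on its success, favour the honest vote, and pay an undecided expert a positive expected amount.

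We prove that every randomised rule that always selects an update has Price of Anarchy at least $2-8/\sqrt{k}$, already with two experts. We also show that the original mechanism in fact has unbounded Price of Anarchy. Indeed, whenever each expert's reward for a `no' vote depends on the update's success, no such rule beats the factor $k$ of a uniform lottery, given at least $2k-1$ experts. With a flat reward for `no' votes and no external rewards, approval voting does achieve $2$, so our first bound is asymptotically tight. Finally, if the rule may select nothing and pay everyone as if undecided, the optimal factor for two experts tends to $3/2$ as $k$ grows.
\end{abstract}

\section{Introduction}

A blockchain has no owner who can decide which software update to deploy, and few of its users are able to assess the candidates \cite{KL22}. The system can consult experts and pay them according to how their advice turns out. However, only the deployed update is ever tested. An expert's vote therefore has two effects: it states her opinion, and it influences which of her opinions she will be paid for.

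Amanatidis et al.~\cite{ABLM22} give a simple model of this conflict. Experts submit approval ballots, one proposal is implemented, and each expert is rewarded according to her vote on that proposal and its success. The experts are \emph{semi-strategic}: they cast a dishonest vote only if it is strictly better for them than the honest one. For weighted approval voting, the authors show that honesty is an approximate equilibrium, and they state that every approximate equilibrium achieves half of the optimal quality. Their first open problem is whether randomised selection, for example among the leading proposals, gives a better guarantee.

In this work we ask how much any selection rule can achieve with rewards of this kind. The main obstacle is that an expert may withhold approval of a good proposal to protect one she expects to earn more from. A lottery might try to remove this motive by taking the probability of a newly approved proposal from the favourites of \emph{other} experts. We show that, when there are many proposals and one must be selected, this cannot be done consistently even for two experts.

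\subsection{Our Contributions}

We consider $n$ experts, $k$ proposals, local rewards (Definition~\ref{def:local}) and semi-strategic $(1+\eps)$-approximate pure Nash equilibria, for any $\eps>0$. The lower bounds use no external rewards. They do not assume that the rule is anonymous, neutral or monotone.

\begin{itemize}
\item In Section~\ref{sec:av} we give a counterexample to the factor $2$ stated in \cite[Theorem~3.8]{ABLM22}.\footnote{All references to \cite{ABLM22} are to the arXiv version of May 2022.} We then recover this factor by paying a flat reward for `no' votes, provided that external rewards are absent or small relative to the experts' stakes.

\item In Section~\ref{sec:nonflat} we show that changing the selection rule cannot replace this repair. If no expert has a flat reward for `no' votes and $n\ge 2k-1$, the best Price of Anarchy is exactly $k$. It is attained by ignoring the ballots.

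\item In Section~\ref{sec:main} we prove our main result. For all local rewards and all $n\ge2$, every randomised rule that always selects a proposal has Price of Anarchy at least $2-8/\sqrt{k}$. Some dependence on $k$ is necessary: for $k=2$, with flat rewards for `no' votes and no external rewards, the optimum is $4/3$.

\item In Section~\ref{sec:dummy} we consider rules that may select nothing, in which case the experts receive their base pay. We prove a lower bound of $3/(2+4/\sqrt{k})$ for all $n\ge2$, and give a rule that achieves $3/2$ for two experts without external rewards.
\end{itemize}

\subsection{Related Work}

The closest work is \cite{ABLM22}, from which we take the model and the question. Its lower bound of $2$ concerns approval voting alone, and we know of no earlier lower bound in this model that covers arbitrary randomised rules. Monroe and Waggoner \cite{MW24} bound the Price of Anarchy of a mechanism that combines predictions with quadratic transfers. Beccuti and Schneider \cite{BS26} study rewards for costly information acquisition in a binary governance vote. Both use different strategy spaces and objectives from ours.

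Othman and Sandholm \cite{OS10}, Chen et al.~\cite{CKRS14} and Oesterheld and Conitzer \cite{OC20} study elicitation when only the chosen action is observed. Chen et al.\ obtain truthfulness by giving every action positive probability and dividing scores by that probability. Such rewards depend on the whole profile of reports. Our main result shows that, in the present model, the lottery alone is not enough.

Semi-strategic experts are close to the partially honest agents of Dutta and Sen \cite{DS12} and to truth-biased voters, whose equilibria under plurality are analysed by Elkind et al.~\cite{EMOS14}. The requirement that an extra approval should not hurt a voter's other choices is an approval analogue of Woodall's later-no-harm property \cite{W97}. Our comparison of a profile with two neighbours, one for each expert, resembles the lower bound arguments for impartial selection of Alon et al.~\cite{AFPT11}. In our setting no such property is assumed. A good Price of Anarchy forces it only at certain profiles, and the proof has to find a long chain of them.

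\section{Preliminaries}

There are experts $N=\{1,\dots,n\}$ with weights $w_i>0$ and proposals $U=\{1,\dots,k\}$. Proposal $j$ succeeds ($q_j=1$) or fails ($q_j=0$), and expert $i$ assigns probability $p_{ij}$ to its success. She may also receive an external reward $g_{ij}\ge0$ if $j$ is implemented and succeeds. \emph{Unless stated otherwise, all $g_{ij}$ are zero.}

Fix a threshold $T\in(0,1)$. Proposal $j$ is \emph{acceptable} to $i$ if $p_{ij}\ge T$. Following \cite{ABLM22}, we set
\[
\Qual[j]=\sum_{i\,:\,p_{ij}\ge T}w_i
\qquad\text{and}\qquad
\opt=\max_{j\in U}\Qual[j],
\]
and we disregard instances with $\opt=0$.

Each expert submits a ballot $R_i\subseteq U$, and $\rr=(R_1,\dots,R_n)$ is the profile. Her \emph{honest} ballot is the set of proposals acceptable to her. There are two kinds of dishonest vote: she \emph{falsely approves} an unacceptable $j\in R_i$, or she \emph{withholds} an acceptable $j\notin R_i$.

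A \emph{selection rule}, which may depend on the weights, selects $j$ with probability $x_j(\rr)$. We write $x_J(\rr)=\sum_{j\in J}x_j(\rr)$ for $J\subseteq U$. With the remaining probability $x_0(\rr)$ it selects the dummy proposal $0$, which has quality zero. The rule is \emph{decisive} if $x_0$ is identically zero. \emph{Approval voting} is the decisive rule that maximises the tally $S_j=\sum_{i:j\in R_i}w_i$, breaking ties by a fixed order.

\begin{definition}[Local Rewards]\label{def:local}
Rewards are \emph{local} if each expert is paid from a $2\times2$ table, indexed by her own vote on the selected proposal $j$ and by $q_j$. The table may depend on the expert and on the weights. We require that, in expectation, `yes' pays strictly more than `no' if $p_{ij}>T$, pays strictly less if $p_{ij}<T$, and that both votes pay a positive amount if $p_{ij}=T$.
\end{definition}

Expected rewards are affine in $p_{ij}$. Hence the expected rewards for `yes' and `no' have the form
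\[
h_i+\sigma_i^+(p_{ij}-T)
\qquad\text{and}\qquad
h_i+\sigma_i^-(p_{ij}-T),
\]
where $h_i>0$ is the \emph{base pay} and $\sigma_i^+>\sigma_i^-$. We say that rewards have \emph{flat dissent} if $\sigma_i^-=0$ for all $i$.

No reward for the dummy proposal is specified in \cite{ABLM22}. We let it pay $h_i$, a convention that plays no role for decisive rules. The utility of expert $i$ is then
\begin{equation}\label{eq:utility}
u_i(\rr)=h_i+\sigma_i^+\sum_{j\in R_i}x_j(\rr)(p_{ij}-T)
+\sigma_i^-\sum_{j\in U\setminus R_i}x_j(\rr)(p_{ij}-T)
+\sum_{j\in U}x_j(\rr)\,p_{ij}g_{ij}.
\end{equation}

\begin{definition}[Semi-strategic Equilibrium \cite{ABLM22}]\label{def:eq}
Fix $\eps>0$. A profile $\rr$ is an \emph{equilibrium} if, for every expert $i$:
\begin{itemize}
\item[(i)] $(1+\eps)\,u_i(\rr)\ge u_i(R_i',\rr_{-i})$ for every ballot $R_i'$;
\item[(ii)] correcting any single dishonest vote of $i$ strictly decreases $u_i$.
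\end{itemize}
It is \emph{exact} if (i) also holds with $\eps=0$.
\end{definition}

A mechanism consists of a selection rule and rewards. For given $n$, $k$ and $\eps$, its \emph{Price of Anarchy} is
\[
\poa=\sup\ \frac{\opt}{\sum_{j\in U}x_j(\rr)\,\Qual[j]},
\]
where the supremum is over all weights, beliefs and equilibria $\rr$.

\section{Approval Voting}\label{sec:av}

The mechanism of \cite{ABLM22} is approval voting with the following rewards per unit of weight. A `yes' earns $a$ on success and $-s$ on failure, while a `no' earns $0$ on success and $a'$ on failure. The threshold is $T=(a'+s)/(a+a'+s)$. These rewards are local, with $h_i=w_ia'(1-T)$, $\sigma_i^+=w_i(a+s)$ and $\sigma_i^-=-w_ia'$. Since $\sigma_i^-$ is negative, an expert can prefer a proposal that she is sure will fail to one that she finds acceptable.

\begin{proposition}\label{prop:counter}
For all $a\ge a'>0$ and $s\ge0$, the mechanism of \cite{ABLM22} has unbounded Price of Anarchy, even over exact equilibria with $n=k=2$.
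\end{proposition}

\begin{proof}
Let $W>1$ and consider the following experts:
\begin{itemize}
\item expert $1$ has $w_1=1$, $p_{11}=1$ and $p_{12}=0$;
\item expert $2$ has $w_2=W$, $p_{21}=0$ and $p_{22}=T$.
\end{itemize}
At the profile $(\{1\},\emptyset)$ proposal $1$ wins. Per unit of weight, expert $1$ earns $a$, the largest possible reward, and she is honest. Expert $2$ earns $a'$. Her other ballots $\{1\}$, $\{2\}$ and $\{1,2\}$ would earn $-s$, $a'(1-T)$ and $-s$, all strictly less. So the profile is an exact equilibrium, while $\Qual[1]=1$ and $\Qual[2]=W$.
\end{proof}

The parameters $T=1/2$, $\eps=2$, $a=3$, $a'=2$ and $s=1$ satisfy the hypotheses of Theorems~3.7 and~3.8 of \cite{ABLM22}. The additional condition there on beliefs below $T$ also holds, because these beliefs are zero. Thus Theorem~3.8 does not hold as stated. The step that fails is Case~2b of its proof, which concludes that an expert who accepts the optimal proposal but not the winner must approve the former. With flat dissent this step becomes valid, and the counting argument of \cite{ABLM22} goes through.

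\begin{theorem}\label{thm:upper}
Suppose that rewards are local with flat dissent, and that external rewards satisfy
\begin{equation}\label{eq:small}
p_{ij}g_{ij}\le\sigma_i^+\,|p_{i\ell}-T|\qquad\text{for all } i\in N \text{ and } j,\ell\in U.
\end{equation}
Then every equilibrium of approval voting has quality at least $\opt/2$. If $2\sigma_i^+\le\eps h_i$ for all $i$, the honest profile is an equilibrium under every selection rule.
\end{theorem}

\begin{proof}
Let $j$ be the winner at an equilibrium. Dropping an approval of a loser does not change the expert's utility, so no loser is falsely approved. If $i$ falsely approves $j$, her utility is at most $h_i$ by \eqref{eq:small}. After correcting this vote she has no false approvals, so her utility is at least $h_i$, contradicting (ii). Hence there are no false approvals, and $S_j\le\Qual[j]$.

Suppose that $i$ withholds some $c$ and does not approve $j$. Her utility is $h_i+p_{ij}g_{ij}$. Let her add $c$. If $c$ does not then win, the winner is still $j$ and her utility is unchanged. If $c$ wins, her utility is at least $h_i+\sigma_i^+(p_{ic}-T)\ge h_i+p_{ij}g_{ij}$. Both cases contradict (ii). So everyone who withholds a proposal approves $j$, and for every $c$,
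\[
\Qual[c]\le S_c+S_j\le 2S_j\le2\,\Qual[j].
\]

For the last claim, honesty gives utility at least $h_i$, and no ballot gives more than $h_i+2\sigma_i^+$.
\end{proof}

\section{Randomised Selection}

We now allow arbitrary selection rules, and begin with two lemmas that produce equilibria. Fix the weights and local rewards. Let $\bar\sigma_i=\max\{|\sigma_i^+|,|\sigma_i^-|\}$ and
\[
\lambda=\min\Big\{T,\ 1-T,\ \min_{i\in N}\frac{\eps h_i}{(2+\eps)\bar\sigma_i}\Big\}>0.
\]
We say that beliefs are \emph{of type $\rr$} if they all lie in $[T-\lambda,T+\lambda]$ and their honest profile is $\rr$. Such beliefs exist for every $\rr$.

\begin{lemma}\label{lem:near}
If all beliefs lie in $[T-\lambda,T+\lambda]$, then every profile satisfying condition (ii) of Definition~\ref{def:eq} is an equilibrium. In particular, $\rr$ is an equilibrium for all beliefs of type $\rr$.
\end{lemma}

\begin{proof}
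By \eqref{eq:utility}, $|u_i-h_i|\le\lambda\bar\sigma_i$ at every profile. The choice of $\lambda$ gives $(1+\eps)(h_i-\lambda\bar\sigma_i)\ge h_i+\lambda\bar\sigma_i$, which implies (i).
\end{proof}

\begin{lemma}\label{lem:withhold}
Let $\rr'$ be obtained from $\rr$ by adding a proposal $c\notin R_i$ to the ballot $R_i$. Let $J\subseteq U\setminus\{c\}$ satisfy one of the following:
\begin{itemize}
\item[(a)] $J\subseteq R_i$ and $\sigma_i^+>0$;
\item[(b)] $J\cap R_i=\emptyset$ and $\sigma_i^-<0$.
\end{itemize}
If $x_J(\rr')<x_J(\rr)$, then $\rr$ is an equilibrium for some beliefs of type $\rr'$.
\end{lemma}

\begin{proof}
Give every other expert belief $T$ in the proposals on her ballot and $T-\lambda$ in the rest. Let $K=U\setminus(R_i\cup\{c\}\cup J)$ and $0<\eta\le\lambda$. For $j\in J$, set $p_{ij}=T+\lambda$ in case (a) and $p_{ij}=T-\lambda$ in case (b). Set $p_{ij}=T-\eta$ for $j\in K$, and $p_{ij}=T$ for all remaining $j$.

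These beliefs are of type $\rr'$, and the only dishonest vote in $\rr$ is that $i$ withholds $c$. Put $\kappa=\sigma_i^+$ in case (a) and $\kappa=-\sigma_i^-$ in case (b), so that $\kappa>0$. By \eqref{eq:utility},
\[
u_i(\rr)-u_i(\rr')=\kappa\lambda\big(x_J(\rr)-x_J(\rr')\big)-\sigma_i^-\eta\big(x_K(\rr)-x_K(\rr')\big).
\]
This is positive for small $\eta$, and Lemma~\ref{lem:near} applies.
\end{proof}

\subsection{Rewards without Flat Dissent}\label{sec:nonflat}

One might hope to avoid Proposition~\ref{prop:counter} by keeping the rewards and choosing a better selection rule. The next result shows that, in the worst case, the ballots are then useless.

\begin{theorem}\label{thm:k}
Suppose that rewards are local and that $\sigma_i^-\ne0$ for all experts and all weights. If $n\ge2k-1$, every selection rule has $\poa\ge k$. If the $\sigma_i^-$ all have the same sign, $n\ge k$ suffices. The uniform lottery over $U$ has $\poa\le k$.
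\end{theorem}

\begin{proof}
The uniform lottery selects an optimal proposal with probability at least $1/k$, which gives the last claim.

Consider a rule with $\poa=\alpha<\infty$, and let the weights be $W,W^2,\dots,W^n$ for some $W>1$. Choose $k$ experts whose $\sigma_i^-$ have the same sign, and rename them $1,\dots,k$ in increasing order of weight. Write $[t]=\{1,\dots,t\}$. For $A\subseteq U$, let $\rr(A)$ be the profile in which each expert $i\in A$ submits $\{i\}$ and all other ballots are empty.

Put $\beta=1/\alpha-1/W$. For beliefs of type $\rr(A)$ with $\max A=t$, proposal $t$ has quality $w_t$, and every other proposal has quality at most $w_t/W$. Therefore every equilibrium $\rr$ for such beliefs satisfies
\begin{equation}\label{eq:heavy}
x_t(\rr)\ge\beta.
\end{equation}
We show that $k\beta\le1$. Letting $W\to\infty$ then gives $\alpha\ge k$.

\medskip\noindent\textbf{Case 1: the $\sigma_i^-$ are negative.}
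We prove by induction on $t$ that some $A\subseteq[t]$ has $x_{[t]}(\rr(A))\ge t\beta$. This is trivial for $t=0$. Let $A$ be such a set for $t-1$, and put $A'=A\cup\{t\}$ and $J=[t-1]$.
\begin{itemize}
\item If $x_J(\rr(A'))\ge x_J(\rr(A))$, then $A'$ works, because $x_t(\rr(A'))\ge\beta$ by Lemma~\ref{lem:near} and \eqref{eq:heavy}.
\item Otherwise, by Lemma~\ref{lem:withhold}(b), $\rr(A)$ is an equilibrium for some beliefs of type $\rr(A')$. Then $x_t(\rr(A))\ge\beta$ by \eqref{eq:heavy}, so $A$ works.
\end{itemize}
Taking $t=k$ gives $k\beta\le1$.

\medskip\noindent\textbf{Case 2: the $\sigma_i^-$ are positive.}
Fix $t\in U$. Among the sets $A$ with $[t]\subseteq A\subseteq U$ that minimise $x_t(\rr(A))$, take one of smallest size. Then
\begin{equation}\label{eq:minimal}
x_t(\rr(A\setminus\{i\}))>x_t(\rr(A))\qquad\text{for all } i\in A\setminus[t].
\end{equation}
Choose beliefs of type $\rr([t])$ in which every $i\in A\setminus[t]$ has $p_{it}=T-\lambda$ and $p_{ij}=T-\eta$ for $j\ne t$, where $0<\eta\le\lambda$. The only dishonest votes in $\rr(A)$ are the single approvals of these experts. At both $\rr(A)$ and $\rr(A\setminus\{i\})$, the utility of such an expert is within $\eta\bar\sigma_i$ of $h_i-\sigma_i^-\lambda x_t$. By \eqref{eq:minimal} and Lemma~\ref{lem:near}, $\rr(A)$ is an equilibrium for small $\eta$. Hence
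\[
x_t(\rr(U))\ge x_t(\rr(A))\ge\beta,
\]
by the choice of $A$ and \eqref{eq:heavy}. Summing over $t$ gives $k\beta\le1$.
\end{proof}

\subsection{Price of Anarchy of Decisive Rules}\label{sec:main}

With flat dissent, the question is whether a lottery can improve on Theorem~\ref{thm:upper}. For two proposals it can.

\begin{proposition}\label{prop:two}
For $k=2$, $n\ge2$ and local rewards with flat dissent, the smallest Price of Anarchy of a decisive rule is $4/3$.
\end{proposition}

\begin{proof}
For the upper bound, let $x_j=S_j/(S_1+S_2)$, choosing uniformly if both tallies are zero. Consider an equilibrium. An expert with exactly one false approval does not lose by dropping it: this removes a nonpositive term from \eqref{eq:utility}, and does not lower the probability of any other proposal on her ballot. An expert with two false approvals, say with $p_{i1}\le p_{i2}<T$, has utility at most $h_i+\sigma_i^+(p_{i2}-T)$, and gets at least this much after dropping proposal $1$. So there are no false approvals, and $\Qual[j]\ge S_j$.

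An expert with an empty ballot cannot lose by adding an acceptable proposal, so she withholds nothing. Thus $\opt\le S_1+S_2$. If, say, proposal $2$ is optimal, the expected quality is at least
\[
x_1S_1+x_2\opt\ge(x_1^2+1-x_1)\,\opt\ge\tfrac34\,\opt.
\]

For the lower bound, take unit weights and let all experts other than $1$ and $2$ submit empty ballots. Let $\rr=(\{1\},\{2\})$ and assume, by symmetry, that $x_1(\rr)\ge1/2$. Let $\rr'=(\{1,2\},\{2\})$. Either $x_1(\rr')\ge1/2$, or Lemma~\ref{lem:withhold}(a) applies with $J=\{1\}$. In both cases, some beliefs of type $\rr'$ have an equilibrium with $x_1\ge1/2$. Its expected quality is at most $3/2$, while $\opt=2$.
\end{proof}

Our main theorem shows that this advantage vanishes as $k$ grows. The idea is to split the proposals between two experts and hand them over one at a time. For a rule that beats $2$, handing over a proposal that is unlikely both before and after the move must raise the receiving expert's total probability by a fixed amount. Few proposals can be likely at any one profile, so we can continue until this total exceeds $1$. We include the dummy proposal in the statement for use in Section~\ref{sec:dummy}.

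\begin{theorem}\label{thm:main}
Let $n\ge2$ and let rewards be local. Suppose that the selection rule has $x_0(\rr)\le\omega$ at every profile with at least one approval. Then
\[
\poa\ge\frac{2}{1+\omega+4/\sqrt{k}},
\]
even if all weights are $1$. In particular, every decisive rule has $\poa\ge2-8/\sqrt{k}$.
\end{theorem}

\begin{proof}
Let $\delta=4/\sqrt{k}$ and $\beta=\omega+\delta$. Suppose that the Price of Anarchy for unit weights is $\alpha<2/(1+\beta)$. Since $\alpha\ge1$, we have $\delta<1$.

All experts other than $1$ and $2$ will submit empty ballots, and we omit them from the notation. For $A\subseteq U$ and $c\in U\setminus A$, define
\[
\rr^A=(A,\ U\setminus A)
\qquad\text{and}\qquad
\rr^{A,c}=(A\cup\{c\},\ U\setminus A).
\]
The profile $\rr^{A,c}$ arises from $\rr^A$ when expert $1$ adds $c$. It also arises from $\rr^{A\cup\{c\}}$ when expert $2$ adds $c$.

For beliefs of type $\rr^{A,c}$, proposal $c$ has quality $2$ and every other proposal in $U$ has quality $1$. An equilibrium $\rr$ for such beliefs satisfies $2\le\alpha(1+x_c(\rr))$, and hence
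\begin{equation}\label{eq:common}
x_c(\rr)>\beta.
\end{equation}
By Lemma~\ref{lem:near}, this applies in particular to $\rr=\rr^{A,c}$.

\medskip\noindent\textbf{Case 1: $\sigma_1^-<0$ or $\sigma_2^-<0$.}
By symmetry, assume the former. Choose $c$ with $x_c(\rr^\emptyset)\le1/k$, and let $J=U\setminus\{c\}$. Since $1/k<\delta$,
\[
x_J(\rr^\emptyset)\ge1-\omega-1/k>1-\beta>x_J(\rr^{\emptyset,c}).
\]
By Lemma~\ref{lem:withhold}(b), $\rr^\emptyset$ is an equilibrium for some beliefs of type $\rr^{\emptyset,c}$. This contradicts \eqref{eq:common}.

\medskip\noindent\textbf{Case 2: $\sigma_1^-\ge0$ and $\sigma_2^-\ge0$.}
Now $\sigma_1^+$ and $\sigma_2^+$ are positive. Define
\[
F(A)=x_A(\rr^A)\in[0,1].
\]
Call a pair $(A,c)$ with $c\notin A$ \emph{light} if $x_c(\rr^A)\le\beta$ and $x_c(\rr^{A\cup\{c\}})\le\beta$. We claim that
\begin{equation}\label{eq:step}
F(A\cup\{c\})>F(A)+\delta\qquad\text{for every light pair }(A,c).
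\end{equation}
Indeed, by \eqref{eq:common}, neither $\rr^A$ nor $\rr^{A\cup\{c\}}$ is an equilibrium for any beliefs of type $\rr^{A,c}$. Let $B=U\setminus(A\cup\{c\})$. Lemma~\ref{lem:withhold}(a), applied to expert $1$ with $J=A$ and to expert $2$ with $J=B$, then gives
\begin{align*}
x_A(\rr^{A,c})&\ge x_A(\rr^A)=F(A),\\
x_B(\rr^{A,c})&\ge x_B(\rr^{A\cup\{c\}})\ge1-\omega-F(A\cup\{c\}).
\end{align*}
We also have $x_c(\rr^{A,c})>\omega+\delta$. The sets $A$, $B$ and $\{c\}$ are disjoint, so these three probabilities sum to at most $1$. This proves \eqref{eq:step}.

It remains to find $L=\lceil1/\delta\rceil$ consecutive light pairs. Since $1/\delta>1$, we have $L<2/\delta=\sqrt{k}/2$. Let $c_1,\dots,c_k$ be a uniformly random ordering of $U$, and put $A_t=\{c_1,\dots,c_t\}$ and $t_0=\lceil k/4\rceil$. Every $t\in\{t_0,\dots,t_0+L-1\}$ satisfies
\[
k/4\le t\le k/4+\sqrt{k}/2\le3k/4.
\]
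Given $A_t$, the proposal $c_{t+1}$ is uniform on the $k-t$ proposals outside $A_t$. Given $A_{t+1}$, it is uniform on the $t+1$ proposals of $A_{t+1}$. At any profile, at most $1/\delta$ proposals have probability greater than $\beta$. Therefore
\[
\Pr\big[(A_t,c_{t+1})\text{ is not light}\big]
\le\frac{1}{\delta(k-t)}+\frac{1}{\delta(t+1)}
\le\frac{8}{\delta k}=\frac{2}{\sqrt{k}}.
\]
As $2L/\sqrt{k}<1$, some ordering makes all $L$ pairs light. For this ordering, \eqref{eq:step} gives
\[
F(A_{t_0+L})>F(A_{t_0})+L\delta\ge1,
\]
a contradiction.

For a decisive rule, take $\omega=0$ and use $2/(1+\delta)\ge2-2\delta$.
\end{proof}

Theorems~\ref{thm:upper}, \ref{thm:k} and~\ref{thm:main} together classify the reward tables that, as in \cite{ABLM22}, are shared by all experts.

\begin{corollary}
Let $n\ge k\ge2$, and let all experts be paid from one fixed local table, scaled by their weights. The infimum of the Price of Anarchy over decisive rules lies in $[2-8/\sqrt{k},\,2]$ if the table has flat dissent, and equals $k$ otherwise.
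\end{corollary}

\begin{remark}
Locality cannot be dropped, as the method of Chen et al.~\cite{CKRS14} shows. Use the uniform lottery with probability $\theta\in(0,1)$ and approval voting otherwise. When $j$ is selected, pay everyone $1$, and pay its approvers an additional $(q_j-T)/x_j(\rr)$. Then $u_i=1+\sum_{j\in R_i}(p_{ij}-T)$. The honest profile is the only equilibrium, and $\poa\le1/(1-\theta)$.
\end{remark}

\section{Selecting No Proposal}\label{sec:dummy}

The dummy proposal gives the rule a reserve of probability that can be moved to a newly approved proposal without hurting anyone. Keeping this reserve costs quality, so it cannot be large.

\begin{corollary}\label{cor:dummy}
For $n\ge2$ and local rewards, every selection rule has $\poa\ge3/(2+4/\sqrt{k})$.
\end{corollary}

\begin{proof}
Let $\poa=\alpha<\infty$. A profile $\rr$ with at least one approval is an equilibrium for beliefs of type $\rr$, and its expected quality is at most $(1-x_0(\rr))\opt$. So Theorem~\ref{thm:main} applies with $\omega=1-1/\alpha$. It gives $\alpha(2-1/\alpha+4/\sqrt{k})\ge2$, which rearranges to the claim.
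\end{proof}

For two experts we can match this bound asymptotically. Name them so that $w_1\ge w_2$, and put $E=R_1\setminus R_2$ and $C=R_1\cap R_2$. Let $m$ be the smallest element of the first nonempty set in the list $E,C,R_2,U$. Let $b$ be the smallest element of $C$, or the dummy proposal if $C=\emptyset$. The \emph{reserve rule} with parameter $\omega$ selects $m$ with probability $1-\omega$ and $b$ with probability $\omega$.

\begin{theorem}\label{thm:reserve}
For $n=2$, local rewards with flat dissent and $0<\omega\le1/3$, the reserve rule has $\poa\le2/(1+\omega)$. In particular, $\omega=1/3$ gives $\poa\le3/2$.
\end{theorem}

\begin{proof}
Fix an equilibrium. The utility of expert $i$ is a strictly increasing function of her \emph{gain} $\sum_{j\in R_i}x_j(p_{ij}-T)$.

We first show that expert $1$ has no false approvals. Suppose that she has one in $C$, and let her drop the largest. Either the lottery is unchanged, or the probability of that proposal passes to the next element of $C$, which is acceptable to her, or to outcomes outside her new ballot. Her gain does not fall, contradicting (ii). The same argument now applies to her largest false approval in $E$. Its probability can only pass to the next element of $E$, to an element of $C$, or outside her new ballot. There are three cases.

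\medskip\noindent\textbf{Case 1: $C\neq\emptyset$.}
Suppose that $b$ is unacceptable to expert $2$. Her gain is then at most $\omega(p_{2b}-T)<0$. Let her drop her largest false approval $j\in C$. Afterwards $E$ is nonempty, so $m$ is outside her ballot. Her new gain is $\omega(p_{2b}-T)$ if $j\ne b$, and is nonnegative if $j=b$. This contradicts (ii). So $b$ is acceptable to both experts, and $m$ is acceptable to expert $1$. The expected quality is at least
\[
(1-\omega)w_1+\omega(w_1+w_2)\ge\frac{1+\omega}{2}(w_1+w_2)\ge\frac{1+\omega}{2}\,\opt.
\]

\noindent\textbf{Case 2: $C=\emptyset$ and $R_1\ne\emptyset$.}
Expert $2$ has gain zero. If she adds an acceptable proposal, it is the only one on her ballot that can be selected, so her gain does not fall. Hence she withholds nothing. A proposal $c$ acceptable to both experts would therefore lie in $R_2\setminus R_1$. By adding it, expert $1$ would leave $m$ unchanged and replace the dummy proposal by $c$, without lowering her gain. So no such $c$ exists, and $\Qual[m]=w_1=\opt$.

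\medskip\noindent\textbf{Case 3: $R_1=\emptyset$.}
An expert with an empty ballot withholds nothing. So no proposal is acceptable to expert $1$, and $\opt>0$ implies $R_2\ne\emptyset$. If $m$ were unacceptable to expert $2$, dropping her largest false approval would either leave her negative gain unchanged or make it nonnegative. Hence $\Qual[m]=w_2=\opt$.

\medskip
In Cases 2 and 3 the expected quality is at least $(1-\omega)\opt$, and $1-\omega\ge(1+\omega)/2$ because $\omega\le1/3$.
\end{proof}

Thus, for two experts and $k\to\infty$, Corollary~\ref{cor:dummy} is tight, and so is Theorem~\ref{thm:main} for every $\omega\in[0,1/3]$.

\section{Conclusions and Open Problems}

With local rewards and many proposals, a rule that must select an update cannot improve on the factor $2$ by any constant, and approval voting attains this factor once `no' votes earn a flat reward. A constant improvement over approximate equilibria therefore requires a different instrument, such as non-local rewards, richer ballots, or the option to select nothing. Several questions remain open.
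\begin{itemize}
\item For rules that may select nothing and $n\ge3$, we only place the optimal factor between $3/2-o(1)$ and $2$. Can such a rule beat $2$ by a constant for all $n$ and $k$? We have also not analysed rewards for the dummy proposal other than the base pay.
\item For decisive rules, randomisation improves on $2$ by $2/3$ when $k=2$, and by at most $8/\sqrt{k}$ in general. What is the correct rate?
\item Our general lower bounds hold for every $\eps>0$, but the equilibria they construct need not be exact. Do they extend to mechanisms with local rewards that always have an exact equilibrium and are judged on exact equilibria alone?
\end{itemize}

\end{document}
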